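\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\theenumi}{{\rm (\roman{enumi})}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Tight Bounds for Approximate Strong Equilibria in\\
Matroid Congestion Games with Norm-Like Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a congestion game with complementarities, a player pays an aggregate $g$ of
the costs of her $r$ resources. Takazawa proved that such a game has a pure Nash
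equilibrium, even with weighted players, if the strategy spaces are matroid base
families and suitable monotonicity conditions hold. He asked how this model is
related to the lexicographical improvement property, which gives stability
against coalitions. We determine how much of that stability matroids provide
when the resource costs are arbitrary nondecreasing functions and $g$ is
norm-like, for instance a symmetric monotone norm. Let
$\kappa=g(1,\dots,1)/g(1,0,\dots,0)$. A comparison with bottleneck games yields a
$\kappa$-approximate strong equilibrium without any matroid assumption. We show
that no smaller factor can be guaranteed in weighted partition matroid games,
even against coalitions of at most two players. The factor $\kappa$ is also
optimal for weighted games on any fixed matroid with at least two bases, against
coalitions of at most $r$ players, and for unweighted matroid games, against
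arbitrary coalitions. In particular, the optimal factor is exactly the rank $r$
in classical matroid congestion games. Finally, a continuous, symmetric, weakly
monotone $g$ guarantees the lexicographical improvement property in Takazawa's
model if and only if it is of bottleneck type.
\begin{description}
\item[Keywords] Congestion Game; Matroid; Strong Equilibrium;
Approximate Equilibrium
\end{description}
\end{abstract}

\section{Introduction}
\label{SECintro}

In a \emph{congestion game}, each player selects a set of resources, and a
resource becomes more expensive as it gains users. Rosenthal \cite{Ros73} showed
that a pure Nash equilibrium exists when the players are unweighted and add up
their resource costs. Weights, or other ways of aggregating the costs, may
destroy all equilibria. Existence is restored in many of these models if the
strategies of each player are the bases of a matroid.

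For weighted players, the existence proofs use a lexicographic potential. A
potential of the same kind works in \emph{bottleneck congestion games}, where a
player pays only for her most expensive resource. There it yields much more,
namely a \emph{strong equilibrium} \cite{Aum59}: no coalition can deviate to the
benefit of all its members. This paper asks to what extent, exactly or
approximately, the existence theorems for matroid games can be strengthened to
cover coalitions.

\subsection{Previous Work}

\subsubsection{Pure Nash Equilibria in Matroid Games}

Ackermann, R\"oglin, and V\"ocking \cite{ARV09} established the existence of
pure Nash equilibria in weighted matroid congestion games. Takazawa \cite{Tak19}
allowed \emph{set-functional costs}, which depend on the set of users of a
resource. For unweighted players, Feldotto, Leder, and Skopalik studied convex
combinations of the sum and the maximum \cite{FLS18}, and then general
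aggregation functions \cite{FLS17}.

Our starting point is the theorem of Takazawa \cite{Tak24} that combines
set-functional costs with a weakly monotone aggregation function
(Theorem~\ref{THMtak} below). It concerns deviations of a single player. His
paper closes by asking how the model is related to games with the
\emph{lexicographical improvement property} (LIP).

\subsubsection{Strong Equilibria and Approximate Equilibria}

Harks, Klimm, and M\"ohring \cite{HKM13} introduced the LIP, showed that it
implies the existence of a strong equilibrium in finite games, and proved it for
bottleneck congestion games with set-functional costs. For additive costs,
Holzman and Law-Yone \cite{HL97} showed that strong equilibria need not exist,
and characterized the symmetric strategy spaces that guarantee them. Kukushkin
\cite{Kuk14} proved that, among suitably regular monotone aggregation rules, the
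bottleneck rule is necessary for strong equilibria to exist throughout a class of
games with no matroid restriction. These results are the closest to ours. They
concern exact equilibria, and do not determine how large the gain of a coalition
must be.

Approximate strong equilibria have been studied in scheduling games
\cite{CLZ13,FT09}, where exact ones exist and the question is how well other
schedules approximate them. Lower bounds on the factor needed for
\emph{existence} are known for unilateral deviations. With $n$ weighted players,
additive aggregation, and nondecreasing costs, Christodoulou et al.\
\cite{CGGPW23} showed that the factor $n$ suffices and that $\Omega(n/\log n)$ is
necessary. Feldotto, Leder, and Skopalik \cite{FLS17} found the exact factor for
unweighted players who use different $L^p$ norms. These examples are necessarily
not matroid games.

\subsection{Our Contribution}

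We consider arbitrary nondecreasing resource costs, strategies of size $r\ge2$,
and a \emph{norm-like} aggregation function $g$ (Definition~\ref{DEFnorm}). Let
\[
\kappa(g)=\frac{g(1,1,\dots,1)}{g(1,0,\dots,0)}.
\]
Since $g$ approximates the maximum within the factor $\kappa(g)$, the theorem of
\cite{HKM13} immediately gives a $\kappa(g)$-approximate strong equilibrium for
all strategy spaces. In a matroid game, this profile can be chosen to be an exact
pure Nash equilibrium as well (Theorem~\ref{THMupper}).

Our main contribution is that matroids do not improve this factor at all. For
every $\alpha$ with $1\le\alpha<\kappa(g)$, we construct matroid games in which,
in every profile, some coalition can reduce the cost of each member by a factor
greater than $\alpha$. We do so in each of the following settings.
\begin{enumerate}
\item The players are weighted, the matroids are partition matroids, and
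coalitions have at most \emph{two} members (Theorem~\ref{THMpair}).
\item The players are weighted, all strategy spaces are copies of \emph{any}
prescribed matroid of rank $r$ with at least two bases, and coalitions have at
most $r$ members (Theorem~\ref{THMevery}).
\item The players are \emph{unweighted}, each has two strategies that differ in
one resource, and coalitions are unrestricted (Theorem~\ref{THMunweighted}).
\end{enumerate}
Thus, in weighted matroid games, the optimal factor jumps from $1$ to $\kappa(g)$
as soon as two players can coordinate. Weights are needed for this jump: in
unweighted additive games, the optimal factor is at most the coalition size, and
we determine it up to a logarithmic factor (Theorem~\ref{THMq}).
Table~\ref{TAB} summarizes the additive case.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 & $q=1$ & $2\le q<\infty$ & $q=\infty$\\ \hline
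weighted or set-functional & $1$ \cite{ARV09,Tak19} & $r$ & $r$\\
unweighted & $1$ \cite{Ros73} &
between $\frac12\min\{r,\frac{q}{7\log_2q}\}$ and $\min\{r,q\}$ & $r$
\end{tabular}
\caption{The best factor that can be guaranteed against coalitions of size at
most $q$ in additive matroid congestion games of rank $r$.}
\label{TAB}
\end{table}

We also answer the question of \cite{Tak24} for continuous aggregation functions.
A continuous weakly monotone $g$ guarantees the LIP exactly when it is of
bottleneck type. Otherwise there is an unweighted matroid game with seven players
and no strong equilibrium (Theorem~\ref{THMlip}). This is a counterpart, for
matroid games and weakly monotone functions, of Kukushkin's necessity theorem
\cite{Kuk14}.

The three tight lower bounds share one idea. With the help of her partners, a
player can trade $r$ resources of cost about $x$ for one resource of cost
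$\rho x$ and $r-1$ resources of negligible cost. If $1<\rho<\kappa(g)/\alpha$,
she gains more than the factor $\alpha$, and yet she now controls a resource more
expensive than $x$. Many such steps amplify a cost by any desired factor, and we
feed the amplified cost back to the first step. Gadgets with geometrically scaled
costs are familiar from the hardness proof of Skopalik and V\"ocking \cite{SV08}.
Here coalitions allow the cheaper layers to drive the more expensive ones. The
number of players in our games grows as $\alpha$ approaches $\kappa(g)$, and we
claim no tightness in terms of that number.

\subsection{Organization of the Paper}

Section~\ref{SECpre} fixes the model and proves the upper bound.
Section~\ref{SECweighted} contains the lower bounds for weighted games.
Section~\ref{SECunweighted} treats unweighted games and the LIP, and
Section~\ref{SECconcl} lists the questions that remain.

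\section{Preliminaries}
\label{SECpre}

\subsection{Matroids}
\label{SECmatroid}

A \emph{matroid} $M$ consists of a finite ground set and a nonempty family of
subsets, its \emph{bases}, with the following property. If $B$ and $B'$ are bases
and $e\in B\setminus B'$, then $B-e+f$ is a base for some $f\in B'\setminus B$.
Here $B-e+f$ stands for $(B\setminus\{e\})\cup\{f\}$. The common size of the
bases is the \emph{rank}. We use the following standard fact.

\begin{lemma}[\cite{Bru69}]
\label{LEMbru}
For any bases $B$ and $B'$ of a matroid, there is a bijection
$\pi\colon B\setminus B'\to B'\setminus B$ such that $B-e+\pi(e)$ is a base for
each $e\in B\setminus B'$.
\end{lemma}

We denote by $M_r$ the partition matroid whose ground set consists of $r$
disjoint pairs and whose bases take one element from each pair.

\subsection{Congestion Games with Set-Functional Costs and Complementarities}

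We adopt the model of \cite{Tak24}. Throughout, $r\ge2$. A game is a tuple
\[
(N,E,(\mathcal S_i)_{i\in N},(c_e)_{e\in E},g),
\]
where $N$ and $E$ are the finite sets of players and resources, $\mathcal S_i$
is a nonempty family of $r$-element subsets of $E$, and
$c_e\colon2^N\to\RR_+$. The aggregation function $g\colon\RR_+^r\to\RR$ is always
assumed to be symmetric in its arguments. For a profile $\bS=(S_i)_{i\in N}$, let
$N_e(\bS)$ be the set of users of $e$, and write $c_e(\bS)$ for $c_e(N_e(\bS))$.
Player $i$ pays
\[
\gamma_i(\bS)=g\bigl((c_e(\bS))_{e\in S_i}\bigr).
\]

The game is \emph{weighted} if the players have positive weights and each $c_e$
depends only on the \emph{load} of $e$, that is, the total weight of its users.
We then write $c_e$ as a function of the load. The game is \emph{unweighted} if
all weights are $1$, and \emph{additive} if $g$ is the sum. It is a \emph{matroid
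game} if each $\mathcal S_i$ is the base family of a matroid. It is an
\emph{$M$-game} if each $\mathcal S_i$ is the image of the base family of $M$
under some injection of the ground set into $E$. A resource is \emph{private} if
only one player can use it.

Write $x\preceq_g y$ if $g(x,\bv)\le g(y,\bv)$ for all $\bv\in\RR_+^{r-1}$. The
function $g$ is \emph{weakly monotone} if any two numbers are comparable under
$\preceq_g$. A cost function $c_e$ is \emph{nondecreasing with respect to $g$} if
$X\subseteq Y$ implies $c_e(X)\preceq_g c_e(Y)$.

\begin{theorem}[\cite{Tak24}]
\label{THMtak}
If $g$ is weakly monotone, then every matroid game whose costs are nondecreasing
with respect to $g$ has a pure Nash equilibrium.
\end{theorem}

Our quantitative results concern the following weakly monotone functions.

\begin{definition}
\label{DEFnorm}
A symmetric function $g\colon\RR_+^r\to\RR_+$ is \emph{norm-like} if it is
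continuous and nondecreasing, $g(\lambda\bv)=\lambda g(\bv)$ for all
$\lambda\ge0$ and $\bv\in\RR_+^r$, and $g(1,0,\dots,0)=1$. We put
$\kappa=\kappa(g)=g(1,\dots,1)$.
\end{definition}

Every symmetric monotone norm is norm-like after scaling. A norm-like function
satisfies
\begin{equation}
\label{EQnorm}
g(x,0,\dots,0)=x,\qquad g(x,\dots,x)=\kappa x,\qquad
\max_jv_j\le g(\bv)\le\kappa\max_jv_j,
\end{equation}
which we use freely. In all statements about norm-like functions, including the
sum, the resource costs are nondecreasing in the usual sense:
$c_e(X)\le c_e(Y)$ for $X\subseteq Y$.

\subsection{Coalitions and the Lexicographical Improvement Property}

A \emph{deviation} of a nonempty coalition $T\subseteq N$ from $\bS$ is a profile
$\bS'$ with $S_i'=S_i$ for all $i\notin T$. For $\alpha\ge1$, it is
\emph{$\alpha$-improving} if
\[
\gamma_i(\bS)>\alpha\,\gamma_i(\bS')\qquad\text{for each } i\in T.
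\]
We consider $\alpha>1$ only when $g$ is nonnegative.

\begin{definition}
A profile is an \emph{$(\alpha,q)$-equilibrium} if no coalition of at most $q$
players has an $\alpha$-improving deviation from it. An
$(\alpha,\infty)$-equilibrium is also called an \emph{$\alpha$-approximate strong
equilibrium}.
\end{definition}

Pure Nash equilibria and strong equilibria are the $(1,1)$-equilibria and the
$(1,\infty)$-equilibria, respectively. A finite game has the \emph{LIP} if one
can assign a nonnegative vector of fixed length to each profile so that every
$1$-improving deviation lexicographically decreases its nonincreasing
rearrangement.

\begin{theorem}[\cite{HKM13}]
\label{THMhkm}
Every finite game with the LIP has a strong equilibrium. Every congestion game
with nonnegative nondecreasing set-functional costs and $g=\max$ has the LIP.
\end{theorem}

\subsection{The Guarantee of the Lexicographic Potential}

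The first assertion below follows from Theorem~\ref{THMhkm} and \eqref{EQnorm}.
We give a direct proof with the potential of \cite{ARV09,Tak19,Tak24}, which
shows that one profile has both properties.

\begin{theorem}
\label{THMupper}
Every game with set-functional costs and a norm-like aggregation function $g$ has
a $\kappa(g)$-approximate strong equilibrium. In a matroid game, it can be chosen
to be a pure Nash equilibrium.
\end{theorem}

Let $\phi_e(\bS)=(c_e(\bS),|N_e(\bS)|)$, and compare these pairs
lexicographically. Let $\Phi(\bS)$ be the list of the pairs $\phi_e(\bS)$,
$e\in E$, in nonincreasing order.

\begin{lemma}
\label{LEMpot}
Let the costs be nondecreasing, let $\bS$ minimize $\Phi$ lexicographically, and
let $\bS'\neq\bS$. Put $D=\bigcup_{i\in N}(S_i\setminus S_i')$ and
$t=\max_{e\in D}c_e(\bS)$. Then there are a player $i$ and a resource
$f\in S_i'\setminus S_i$ with $c_f(\bS')\ge t$.
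\end{lemma}

\begin{proof}
Suppose not. Choose $e^*\in D$ with $c_{e^*}(\bS)=t$, and let
$\theta=\phi_{e^*}(\bS)$. If a resource $e$ has a new user in $\bS'$, then
$\phi_e(\bS')<\theta$. Otherwise $N_e(\bS')\subseteq N_e(\bS)$, so
$\phi_e(\bS')\le\phi_e(\bS)$, with strict inequality if $e\in D$. In particular,
$\phi_{e^*}(\bS')<\theta$ in either case. Hence
\[
\{e\mid\phi_e(\bS')\ge\theta'\}\subseteq\{e\mid\phi_e(\bS)\ge\theta'\}
\qquad\text{for each }\theta'\ge\theta,
\]
and the inclusion is strict for $\theta'=\theta$. Thus $\Phi(\bS')$ is
lexicographically smaller than $\Phi(\bS)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMupper}]
Let $\bS$ minimize $\Phi$, and let $\bS'\ne\bS$ be a deviation of a coalition
$T$. Take $D$, $t$, and $i$ from Lemma~\ref{LEMpot}. Then $i\in T$, and
$\mu=\max_{e\in S_i'}c_e(\bS')$ is at least $t$. For $e\in S_i\cap D$, we have
$c_e(\bS)\le t\le\mu$. A resource $e\in S_i\setminus D$ belongs to $S_i'$ and
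loses no user, so $c_e(\bS)\le c_e(\bS')\le\mu$. Therefore
$\gamma_i(\bS)\le\kappa\mu\le\kappa\gamma_i(\bS')$, and the deviation is not
$\kappa$-improving.

Now consider a player $i$ in a matroid game, and put
$\omega_e=c_e(N_e(\bS)\cup\{i\})$. If she alone switches to $S_i'$, she pays
$g((\omega_e)_{e\in S_i'})$. Take the bijection $\pi$ of Lemma~\ref{LEMbru} for
$S_i$ and $S_i'$. Lemma~\ref{LEMpot}, applied to her switch to $S_i-e+\pi(e)$,
gives $\omega_{\pi(e)}\ge\omega_e$ for each $e\in S_i\setminus S_i'$. Since $g$
is symmetric and nondecreasing, $S_i'$ is no cheaper than $S_i$.
\end{proof}

\section{Lower Bounds for Weighted Matroid Games}
\label{SECweighted}

The following two theorems show that Theorem~\ref{THMupper} is tight for the
smallest nontrivial coalitions, and for every nontrivial matroid.

\begin{theorem}
\label{THMpair}
Let $g\colon\RR_+^r\to\RR_+$ be norm-like and let $1\le\alpha<\kappa(g)$. There
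is a weighted $M_r$-game with aggregation function $g$ that has no
$(\alpha,2)$-equilibrium.
\end{theorem}

\begin{theorem}
\label{THMevery}
Let $g\colon\RR_+^r\to\RR_+$ be norm-like, let $1\le\alpha<\kappa(g)$, and let
$M$ be a matroid of rank $r$ with at least two bases. There is a weighted
$M$-game with aggregation function $g$ that has no $(\alpha,r)$-equilibrium.
\end{theorem}

For the aggregation functions considered in \cite{FLS17,FLS18,Tak24},
Theorems~\ref{THMupper} and \ref{THMpair} give the following values.

\begin{corollary}
\label{CORvalues}
Let $2\le q\le\infty$. The least $\alpha$ such that every weighted matroid game
of rank $r$ with nondecreasing costs has an $(\alpha,q)$-equilibrium is
\begin{enumerate}
\item $r^{1/p}$ if $g$ is the $L^p$ norm, $p\ge1$; and
\item $1+\lambda(r-1)$ if $g(\bv)=\lambda\sum_jv_j+(1-\lambda)\max_jv_j$,
$0\le\lambda\le1$.
\end{enumerate}
\end{corollary}

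Both theorems are proved with the same network of \emph{gates}. We first describe
the network and the properties required of a gate, and then construct the gates.

\subsection{A Feedback Network}
\label{SECnetwork}

Fix $g$, $\alpha$, a matroid $M$ of rank $r$ with at least two bases, and a bound
$q\ge2$ on the coalition size. In this section, \emph{stable} means being an
$(\alpha,q)$-equilibrium.

\paragraph{Constants.}
Let $K=2\alpha\kappa$. Choose $\rho$ with $1<\rho<\kappa/\alpha$ and an integer
$L\ge1$ with $\rho^L\ge K^4$. Define
\[
x_h=\rho^{h-1}\quad(1\le h\le L+1),\qquad
\varepsilon_h=K^{2h}\varepsilon_0\quad(0\le h\le L+1),\qquad
H=Kx_{L+1},
\]
where $\varepsilon_0>0$ is so small that
\begin{equation}
\label{EQeps}
\varepsilon_{L+1}\le1\qquad\text{and}\qquad
\alpha\,g(\rho,\varepsilon_{L+1},\dots,\varepsilon_{L+1})<\kappa.
\end{equation}
This is possible because $g$ is continuous and $\alpha\rho<\kappa$. A private
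resource of constant cost $H$ is called \emph{prohibitive}.

\paragraph{Players with two options.}
Fix a base $B$ of $M$ and elements $\eta\in B$ and $\eta'\notin B$ such that
$B-\eta+\eta'$ is a base. A player \emph{with options $e$ and $f$} has the
following copy of $M$ as her strategy space. We map $\eta$ to $e$, $\eta'$ to
$f$, the elements of $B\setminus\{\eta\}$ to private resources of cost $0$, and
all other elements to prohibitive resources. She can \emph{choose $e$}, by playing
the image of $B$, and then pays exactly the cost of $e$. She can choose $f$ in the
same way. Any strategy of hers without a prohibitive resource contains at least
one of $e$ and $f$.

\paragraph{The tree of gates.}
A gate consists of some players, $d$ \emph{input} resources, and possibly some
internal resources. Its players also have access to one \emph{output} resource.
We arrange the gates in a complete $d$-ary tree with layers $1,\dots,L$, where
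layer $h$ has $d^{L-h}$ gates. For $h\ge2$, the $d$ inputs of a gate in layer $h$
are the outputs of its $d$ children in layer $h-1$. The output of the gate in
layer $L$ is a resource $o$. Layer $1$ has $m=d^L$ inputs in total. Every player
of a gate will have weight greater than $m+1$.

\paragraph{The feedback.}
We add a resource $z$ and the following players.
\begin{itemize}
\item For each input $e$ in layer $1$, a \emph{source} of weight $1$ with options
$e$ and $z$.
\item A \emph{relay} of weight $m+1$ with options $o$ and $z$.
\item A \emph{blocker} of weight $2m+2$, whose options are $z$ and a private
resource of constant cost $K^2$.
\end{itemize}
The costs of $o$ and $z$ at load $\ell$ are
\[
c_o(\ell)=\begin{cases}0&(\ell\le m+1),\\ x_{L+1}&(\ell>m+1),\end{cases}
\qquad
c_z(\ell)=\begin{cases}\varepsilon_0&(\ell<2m+2),\\ K&(2m+2\le\ell<3m+3),\\
K^3&(\ell\ge3m+3).\end{cases}
\]

An input, or the resource $o$, is \emph{fed} in a profile if it is used
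\emph{from below}, that is, by its source or by a player of the gate whose output
it is. We require the following for every stable profile $\bS$ and every gate,
where $h$ denotes the layer of the gate.
\begin{description}
\item[(G1)] In every profile in which the players of the gate play as in $\bS$,
each of its inputs has a cost in $[\varepsilon_h,x_h]$.
\item[(G2)] If all its inputs are fed in $\bS$, then its output is fed in $\bS$.
\item[(G3)] If none of its inputs is fed in $\bS$, then its output is not fed in
$\bS$.
\end{description}
Once (G1) is known for all gates, we obtain the next property by applying (G1) to
the parent gate, or the definition of $c_o$ if $h=L$.
\begin{description}
\item[(O)] In $\bS$, and after any deviation of the players of a gate in layer
$h$, its output has a cost in $[\varepsilon_{h+1},x_{h+1}]$ whenever it is fed.
\end{description}

\begin{lemma}
\label{LEMfeedback}
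If the gates satisfy {\rm(G1)--(G3)}, then the game has no stable profile.
\end{lemma}

\begin{proof}
Suppose that $\bS$ is stable. The sources, the relay, and the blocker can all
choose $z$ and pay at most $K^3<H/\alpha$. Hence none of them uses a prohibitive
resource, and each uses at least one of her options.

Assume first that $o$ is fed. It then costs $x_{L+1}\ge K^4>\alpha K^3$, so the
relay does not use $o$, and thus uses $z$. If the blocker also used $z$, she would
pay at least $K^3$, whereas her private option costs $K^2$. So she does not use
$z$. Without her, the load of $z$ is at most $2m+1$, and $z$ costs
$\varepsilon_0$ whatever the sources do. A source using her input would pay at
least $\varepsilon_1>\alpha\varepsilon_0$ by (G1). Thus no input in layer $1$ is
fed. Applying (G3) layer by layer, we find that $o$ is not fed, a contradiction.

Assume next that $o$ is not fed. The relay can choose $o$ and pay $0$, so she does
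not use $z$, whose cost is positive. The blocker can therefore choose $z$ at a
load of at most $3m+2$ and pay $K$. Hence she does not use her private option, and
thus uses $z$. A source using $z$ would now pay at least $K$, whereas choosing her
input costs at most $x_1=1$ by (G1). Thus every input in layer $1$ is fed.
Applying (G2) layer by layer, we find that $o$ is fed, again a contradiction.
\end{proof}

\subsection{A Gate with Two Players}

In the first gate, the pairs of two partition matroids interlock along a path, and
the two players cannot afford to share a resource. Starting from their rest
position, they can make no exchange without a collision unless one of them moves
onto the output.

\begin{proof}[Proof of Theorem~\ref{THMpair}]
We use the network with $M=M_r$, $q=2$, and $d=r+1$. A gate in layer $h$ has two
players $P$ and $Q$, of weights $w_P=m+2h+1$ and $w_Q=m+2h$. They have access to
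the resources
\[
f_0,\ e_1,\ f_1,\ e_2,\ \dots,\ f_{r-1},\ e_r,\ f_r.
\]
The inputs are $f_0,e_1,\dots,e_r$, the output is $f_r$, and
$f_1,\dots,f_{r-1}$ are internal. For each $j=1,\dots,r$, player $Q$ selects one
of $f_{j-1}$ and $e_j$, and player $P$ selects one of $e_j$ and $f_j$.

Exactly one player can use a given input from below. Her weight $w$ is $1$ if
$h=1$, and $m+2h-1$ otherwise. In both cases $w<w_Q<w_P$. Define
\[
c_{f_0}(\ell)=\begin{cases}\varepsilon_h&(\ell<w_Q+w),\\
x_h&(\ell\ge w_Q+w),\end{cases}
\qquad
c_{e_j}(\ell)=\begin{cases}K\varepsilon_h&(\ell<w_P+w),\\
x_h&(w_P+w\le\ell<w_P+w_Q),\\ H&(\ell\ge w_P+w_Q).\end{cases}
\]
An internal resource costs $0$ at loads below $w_P+w_Q$, and $H$ otherwise. These
functions are nondecreasing because $K\varepsilon_h\le1\le x_h\le H$. We single
out two positions of the gate:
\begin{align*}
\text{\emph{rest}:}\quad&S_P=\{e_1,\dots,e_r\},&&S_Q=\{f_0,\dots,f_{r-1}\};\\
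\text{\emph{shifted}:}\quad&S_P=\{f_1,\dots,f_r\},&&S_Q=\{e_1,\dots,e_r\}.
\end{align*}
Let $\bS$ be stable. We verify (G1)--(G3).

(G1) If $P$ and $Q$ share a resource in $\bS$, both pay at least $H$. By moving to
the rest position, both would pay at most $\kappa x_h<H/\alpha$. Hence they share
no resource. As long as they keep their strategies, the load of each $e_j$ is then
at most $w_P+w$. This proves (G1) for all gates, and hence (O).

(G2) Suppose that all inputs are fed and that $P$ does not use $f_r$. Then $P$
uses $e_r$. Since the two players share no resource, $Q$ uses $f_{r-1}$, so $P$
uses $e_{r-1}$, and so on. The gate is therefore in the rest position, where $P$
pays $\kappa x_h$ and $Q$ pays $x_h$. Let them move to the shifted position. The
internal resources still cost $0$, so by (O) player $P$ pays at most
\[
x_{h+1}=\rho x_h<\kappa x_h/\alpha.
\]
Each $e_j$ now has load $w_Q+w<w_P+w$, so $Q$ pays
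\[
\kappa K\varepsilon_h<\varepsilon_{h+1}/\alpha\le x_h/\alpha.
\]
This deviation is $\alpha$-improving, a contradiction.

(G3) Suppose that no input is fed and that $P$ uses $f_r$. By (O), she pays at
least $\varepsilon_{h+1}$. In the rest position, $P$ would pay
$\kappa K\varepsilon_h<\varepsilon_{h+1}/\alpha$, and $Q$ would pay
$\varepsilon_h$. If $Q$ already plays her rest strategy, then $P$ alone has an
$\alpha$-improving deviation. Otherwise $Q$ uses some $e_j$ and pays at least
$K\varepsilon_h>\alpha\varepsilon_h$, so the joint move to the rest position is
$\alpha$-improving. Both cases contradict stability.

The theorem now follows from Lemma~\ref{LEMfeedback}.
\end{proof}

\subsection{A Gate for an Arbitrary Matroid}

The second gate needs only the single exchange $B-\eta+\eta'$, at the price of a
larger coalition.

\begin{proof}[Proof of Theorem~\ref{THMevery}]
We use the network with $q=d=r$. A gate in layer $h$ has inputs $e_1,\dots,e_r$
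and $r$ players, each of weight $w_h=(m+2)r^h$. For its $j$th player, we map $B$
onto $\{e_1,\dots,e_r\}$ so that $\eta$ goes to $e_j$. We map $\eta'$ to the
output and the remaining elements to prohibitive resources. Define
\[
c_{e_j}(\ell)=\begin{cases}\varepsilon_h&(\ell\le rw_h),\\
x_h&(\ell>rw_h).\end{cases}
\]
The players who can use a given input from below have total weight at most $w_h$.

Property (G1) is immediate, and so (O) holds. Let $\bS$ be stable. No player of
the gate uses a prohibitive resource, because the strategy $\{e_1,\dots,e_r\}$
costs at most $\kappa x_h<H/\alpha$.

(G2) Suppose that all inputs are fed and the output is not. Then all $r$ players
play $\{e_1,\dots,e_r\}$, and each pays $\kappa x_h$. Let the $j$th player
exchange $e_j$ for the output, for all $j$ simultaneously. Every input then has
load at most $(r-1)w_h+w_h$ and costs $\varepsilon_h$. By (O), \eqref{EQeps}, and
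$x_h\ge1$, each of the players pays at most
\[
g(x_{h+1},\varepsilon_h,\dots,\varepsilon_h)
\le x_h\,g(\rho,\varepsilon_{L+1},\dots,\varepsilon_{L+1})<\kappa x_h/\alpha,
\]
contradicting stability.

(G3) If no input is fed, any player of the gate can play $\{e_1,\dots,e_r\}$ and
pay $\kappa\varepsilon_h<\varepsilon_{h+1}/\alpha$. By (O), none of them uses the
output.

Lemma~\ref{LEMfeedback} completes the proof.
\end{proof}

\begin{remark}
The coalition size $r$ in Theorem~\ref{THMevery} cannot be reduced in general.
Consider an additive game in which any two strategies of a player differ in one
resource, and let $\bS$ minimize $\Phi$. If at most $q$ players deviate, then
$|D|\le q$ in Lemma~\ref{LEMpot}. The player $i$ given by that lemma satisfies
\[
\gamma_i(\bS)\le qt+\sum_{e\in S_i\setminus D}c_e(\bS')\le q\,\gamma_i(\bS').
\]
Thus $\bS$ is a $(q,q)$-equilibrium, and $q<\kappa$ whenever $q<r$.
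\end{remark}

\section{Unweighted Games and the Lexicographical Improvement Property}
\label{SECunweighted}

The network of Section~\ref{SECnetwork} relies on weights. With a different
construction, we prove the following three theorems.

\begin{theorem}
\label{THMunweighted}
Let $g\colon\RR_+^r\to\RR_+$ be norm-like and let $1\le\alpha<\kappa(g)$. There is
an unweighted matroid game with aggregation function $g$, in which each player has
two strategies, that has no $\alpha$-approximate strong equilibrium.
\end{theorem}

\begin{theorem}
\label{THMq}
Let $q\ge2$ be an integer, and consider unweighted additive matroid games of rank
$r$ with nondecreasing costs.
\begin{enumerate}
\item\label{ENUup} Every such game has a $(\min\{r,q\},q)$-equilibrium.
\item\label{ENUlow} If $1\le\alpha\le\frac12\min\{r,\,q/(7\log_2q)\}$, then some
such game has no $(\alpha,q)$-equilibrium.
\end{enumerate}
\end{theorem}

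\begin{theorem}
\label{THMlip}
For a continuous, symmetric, weakly monotone function $g\colon\RR_+^r\to\RR$, the
following are equivalent. All games considered have aggregation function $g$ and
costs that are nondecreasing with respect to $g$.
\begin{enumerate}
\item\label{ENUbot} The function $g$ is of \emph{bottleneck type}, that is,
$g(\bv)=\max_jg(v_j,\dots,v_j)$ for all $\bv\in\RR_+^r$.
\item\label{ENUlip} Every game with set-functional costs has the LIP.
\item\label{ENUmat} Every matroid game with set-functional costs has the LIP.
\item\label{ENUseven} Every unweighted matroid game with seven players has a
$(1,3)$-equilibrium.
\end{enumerate}
\end{theorem}

\subsection{A Tree of Teams}

The players who amplify costs will now be indifferent between their two
strategies, so we cannot predict their choices. Instead, we group them into teams,
and provide a separate successor team for each possible joint choice.

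The construction has the following parameters: integers $k$ and $L$ with
$1\le k\le r-1$ and $L\ge1$; numbers $s,a,b,y,x_0,\dots,x_{L-1}\in\RR_+$; and
vectors $\bv\in\RR_+^{r-1}$, $\bv'\in\RR_+^{r-2}$, and
$\bv''\in\RR_+^{r-1-k}$. They are unrelated to the constants of
Section~\ref{SECweighted}. We assume
\begin{equation}
\label{EQorder}
s\preceq_g b,\qquad a\preceq_g y,\qquad s\preceq_g x_h\quad(0\le h\le L-1).
\end{equation}

\paragraph{Resources.}
Take a rooted tree in which every node $\tau$ of depth less than $L$ has one child
$\tau\sigma$ for each $\sigma\in\{0,1\}^k$. The root has depth $0$, and the
$m=2^{kL}$ nodes of depth $L$ are the leaves. There is a \emph{hub} resource $u$.
Each inner node $\tau$ has resources $e(\tau,j,\beta)$ for $1\le j\le k$ and
$\beta\in\{0,1\}$. Each leaf $\lambda$ has resources $z(\lambda,0)$ and
$z(\lambda,1)$. Define the \emph{watched set} of a node by
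\[
W(\mathrm{root})=\{u\},\qquad
W(\tau\sigma)=\{e(\tau,j,\sigma_j)\mid1\le j\le k\}.
\]

\paragraph{Players.}
There are three kinds of players.
\begin{itemize}
\item Each inner node $\tau$ has a \emph{team} of $k$ players. The $j$th of them
has the two strategies $W(\tau)\cup\{e(\tau,j,\beta)\}$, $\beta\in\{0,1\}$, and is
the \emph{owner} of $e(\tau,j,0)$ and $e(\tau,j,1)$.
\item Each leaf $\lambda$ has a \emph{leaf player}, with the two strategies
$W(\lambda)\cup\{z(\lambda,\beta)\}$, $\beta\in\{0,1\}$.
\item Each resource $z(\lambda,\beta)$ has a \emph{guard}, with the two strategies
$\{z(\lambda,\beta)\}$ and $\{u\}$.
\end{itemize}
To make all strategies have size $r$, we add the same private resources of
constant cost to both strategies of a player. Their costs are the entries of $\bv$
for a guard, of $\bv'$ for a member of the root team, and of $\bv''$ for every
other player. The two strategies of a player differ in one resource, so this is a
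matroid game. All weights are $1$.

\paragraph{Costs.}
Let $\tau$ be an inner node of depth $h$. Apart from its owner, every player who
can use $e(\tau,j,\beta)$ uses it in both of her strategies. If there are $\nu$
such players, let the resource cost $s$ at loads up to $\nu$, and $x_h$ at larger
loads. Thus it costs $x_h$ if its owner uses it, and $s$ otherwise. Each
$z(\lambda,\beta)$ costs $a$ at loads up to $1$, and $y$ at larger loads. The hub
costs $s$ at loads below $k+m$, and $b$ otherwise. Since the root team always uses
the hub, it costs $b$ if at least $m$ guards use it, and $s$ otherwise. By
\eqref{EQorder}, all costs are nondecreasing with respect to $g$.

\medskip
Below, $x^{[k]}$ denotes $k$ copies of $x$.

\begin{lemma}
\label{LEMtree}
Suppose that \eqref{EQorder} and the following inequalities hold:
\begin{align}
g(y,\bv)&>\alpha\,g(b,\bv)\quad\text{and}\quad g(b,\bv)>\alpha\,g(a,\bv),
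\label{EQguard}\\
g(x_0,b,\bv')&>\alpha\,g(x_0,s,\bv'),\label{EQroot}\\
g(x_h,x_{h-1}^{[k]},\bv'')&>\alpha\,g(x_h,s^{[k]},\bv'')\qquad(1\le h\le L-1),
\label{EQteam}\\
g(a,x_{L-1}^{[k]},\bv'')&>\alpha\,g(y,s^{[k]},\bv'').\label{EQleaf}
\end{align}
Then the game has no $(\alpha,kL+2)$-equilibrium.
\end{lemma}

\begin{proof}
Suppose that $\bS$ is such an equilibrium. We first locate the guards. Call the
guard of $z(\lambda,\beta)$ \emph{displaced} if the leaf player of $\lambda$ uses
$z(\lambda,\beta)$. Exactly $m$ guards are displaced. A displaced guard on her own
resource would pay $g(y,\bv)$, while on the hub she pays at most $g(b,\bv)$. By
\eqref{EQguard}, all displaced guards use the hub, which therefore costs $b$. Any
other guard would pay $g(b,\bv)$ on the hub and $g(a,\bv)$ on her own resource. By
\eqref{EQguard}, she uses her own resource. Hence exactly $m$ guards use the hub.

Next, define a path $\tau_0,\dots,\tau_L$ from the root by
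$\tau_{h+1}=\tau_h\sigma$, where the $j$th player of the team at $\tau_h$ uses
$e(\tau_h,j,\sigma_j)$ in $\bS$. Each resource in $W(\tau_{h+1})$ is used by its
owner and costs $x_h$. Let $\lambda=\tau_L$, and let $z(\lambda,\beta)$ be the
resource used by its leaf player.

Let $T$ consist of the teams at $\tau_0,\dots,\tau_{L-1}$, the leaf player of
$\lambda$, and the guard of $z(\lambda,\beta)$. Then $|T|=kL+2$. Let every member
of $T$ switch to her other strategy. Only $m-1$ guards remain on the hub, and
every resource in $W(\tau_1),\dots,W(\tau_L)$ loses its owner. All these resources
now cost $s$. The members of $T$ are affected as follows.
\begin{itemize}
\item The guard leaves the hub, which cost $b$, and is alone on
$z(\lambda,\beta)$, which costs $a$. She gains more than the factor $\alpha$ by
\eqref{EQguard}.
\item A team player at $\tau_h$ uses one of her own resources, at cost $x_h$, both
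before and after the deviation. Her watched resources drop to $s$, from $b$ if
$h=0$ and from $x_{h-1}$ otherwise. She gains more than the factor $\alpha$ by
\eqref{EQroot} or \eqref{EQteam}.
\item The leaf player was alone on $z(\lambda,\beta)$, at cost $a$, and now shares
$z(\lambda,1-\beta)$ with its guard, at cost $y$. Her watched resources drop from
$x_{L-1}$ to $s$. She gains more than the factor $\alpha$ by \eqref{EQleaf}.
\end{itemize}
The deviation is thus $\alpha$-improving, a contradiction.
\end{proof}

\subsection{Approximation Factors}

In the next two proofs we take
\begin{equation}
\label{EQparam}
s=a=0,\qquad b=2\alpha,\qquad y=4\alpha^2,\qquad x_h=\rho^h,
\end{equation}
and we let $\bv,\bv',\bv''$ be zero vectors. Here $\rho>1$ and $L$ will satisfy
$\rho^{L-1}\ge8\alpha^3$. The costs are nondecreasing in the usual sense. For a
norm-like $g$, condition \eqref{EQguard} reads $4\alpha^2>2\alpha^2$ and
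$2\alpha>0$. Condition \eqref{EQroot} follows from $2\alpha>\alpha$, and
\eqref{EQleaf} follows from $8\alpha^3>4\alpha^3$. Only \eqref{EQteam} remains to
be checked.

\begin{proof}[Proof of Theorem~\ref{THMunweighted}]
Take $k=r-1$, $1<\rho<\kappa/\alpha$, and $L$ with $\rho^{L-1}\ge8\alpha^3$. The
left-hand side of \eqref{EQteam} is at least $\kappa x_{h-1}$, and its right-hand
side is $\alpha\rho x_{h-1}<\kappa x_{h-1}$. Hence Lemma~\ref{LEMtree} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THMq}]
\ref{ENUup} The factor $r$ is given by Theorem~\ref{THMupper}. The factor $q$
follows from a standard estimate for Rosenthal's potential \cite{Ros73},
\[
R(\bS)=\sum_{e\in E}\sum_{j=1}^{|N_e(\bS)|}c_e(j).
\]
Fix a coalition $T$ with $|T|\le q$, and let $\Delta(\bS)$ be the decrease of $R$
when the players of $T$ are removed from $\bS$. A resource $e$ used by $t_e\ge1$
members of $T$ contributes between $c_e(\bS)$ and $t_ec_e(\bS)$ to $\Delta(\bS)$.
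Hence $\Delta(\bS)\le\sum_{i\in T}\gamma_i(\bS)\le q\Delta(\bS)$. If $\bS$
minimizes $R$ and $\bS'$ is a deviation of $T$, then
\[
\sum_{i\in T}\gamma_i(\bS)\le q\Delta(\bS)\le q\Delta(\bS')
\le q\sum_{i\in T}\gamma_i(\bS'),
\]
so the deviation is not $q$-improving.

\ref{ENUlow} Let $k=\lceil2\alpha\rceil-1$. Then $1\le k\le r-1$ and
$k<2\alpha\le k+1$. In particular, $k\le q/(7\log_2q)$ and $k+1\le q$. Use
\eqref{EQparam} with $\rho=2$ and $L=1+\lceil3\log_2(k+1)\rceil$, so that
$\rho^{L-1}\ge(k+1)^3\ge8\alpha^3$. Condition \eqref{EQteam} reads
$(1+k/2)x_h>\alpha x_h$, which holds. Finally,
\[
kL+2\le3k\log_2(k+1)+2k+2\le7k\log_2(k+1)\le q.
\]
By Lemma~\ref{LEMtree}, the game has no $(\alpha,q)$-equilibrium.
\end{proof}

\begin{remark}
Zero costs and ties are inessential in Theorems~\ref{THMpair}, \ref{THMevery},
\ref{THMunweighted}, and \ref{THMq}\ref{ENUlow}. In each game, nonexistence is
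witnessed by finitely many strict inequalities. Since $g$ is continuous, they
remain valid if we add $\delta(1+\ell)$ to every $c_e(\ell)$ for a sufficiently
small $\delta>0$. The costs then become positive and strictly increasing.
\end{remark}

\subsection{Aggregation Functions That Guarantee the LIP}

The smallest tree suffices for the characterization.

\begin{proof}[Proof of Theorem~\ref{THMlip}]
Write $\hat g(x)=g(x,\dots,x)$. By replacing one argument at a time, we see that
$x\preceq_g y$ implies $\hat g(x)\le\hat g(y)$.

Assume \ref{ENUbot}. Then $\gamma_i(\bS)=\max_{e\in S_i}\hat g(c_e(\bS))$, and
each $\hat g\circ c_e$ is a nondecreasing set function. Adding a common constant
makes these functions nonnegative and does not change the $1$-improving
deviations. Theorem~\ref{THMhkm} now gives \ref{ENUlip}. Clearly \ref{ENUlip}
implies \ref{ENUmat}, and \ref{ENUmat} implies \ref{ENUseven} by
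Theorem~\ref{THMhkm}.

Suppose now that \ref{ENUbot} fails at a vector $\boldsymbol w$. Let $t$ be a
$\preceq_g$-greatest entry of $\boldsymbol w$. Then
$\max_j\hat g(w_j)=\hat g(t)$, so $g(\boldsymbol w)\ne g(t,\dots,t)$. Replace the
other $r-1$ entries of $\boldsymbol w$ by $t$, one at a time. No step decreases
$g$, and therefore some step increases it. This gives $s\in\RR_+$ and
$\bv'\in\RR_+^{r-2}$ such that the function
\[
\psi(x)=g(x,t,\bv')
\]
satisfies $\psi(s)<\psi(t)$. By continuity, there are $a$ and $b$ with
\begin{equation}
\label{EQchain}
\psi(s)<\psi(a)<\psi(b)<\psi(t).
\end{equation}
Since $g$ is weakly monotone, $s\preceq_g a\preceq_g b\preceq_g t$.

Apply Lemma~\ref{LEMtree} with
\[
\alpha=k=L=1,\qquad x_0=y=t,\qquad\bv=(t,\bv'),\qquad\bv''=\bv'.
\]
Condition \eqref{EQorder} holds and \eqref{EQteam} is vacuous. By the symmetry of
$g$, conditions \eqref{EQguard}, \eqref{EQroot}, and \eqref{EQleaf} read
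$\psi(t)>\psi(b)>\psi(a)$, $\psi(b)>\psi(s)$, and $\psi(a)>\psi(s)$,
respectively. All of them follow from \eqref{EQchain}. The game has one team
player, two leaf players, and four guards, and it has no $(1,3)$-equilibrium. Thus
\ref{ENUseven} fails.
\end{proof}

\begin{remark}
The same game covers the case $\kappa(g)=\infty$. Let $g$ be continuous and
nondecreasing, with nonnegative values and $g(1,0,\dots,0)=0<g(1,\dots,1)$.
Examples are the minimum and the geometric mean. Let $j$ be the largest integer
with $g(1^{[j]},0^{[r-j]})=0$, so that $1\le j\le r-1$. Take $s=0$, $t=1$, and
$\bv'=(1^{[j-1]},0^{[r-1-j]})$ in the proof above. Then $\psi(0)=0<\psi(1)$. Given
any $\alpha\ge1$, choose $a$ and $b$ with $\psi(b)=\psi(1)/(2\alpha)$ and
$\psi(a)=\psi(1)/(2\alpha)^2$. Lemma~\ref{LEMtree} shows that the seven-player
game has no $(\alpha,3)$-equilibrium. Hence no finite factor can be guaranteed.
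\end{remark}

\section{Conclusion}
\label{SECconcl}

For a norm-like aggregation function and nondecreasing costs, a minimizer of the
lexicographic potential in a matroid game is a pure Nash equilibrium and a
$\kappa(g)$-approximate strong equilibrium. We have shown that no choice of
profile guarantees a smaller factor, already against pairs of weighted players and
against large coalitions of unweighted players. Among continuous weakly monotone
functions, the existence theorem of \cite{Tak24} extends to strong equilibria, or
to the LIP, only for those of bottleneck type.

Three questions remain. The first is whether $\min\{r,q\}$ is the exact factor in
Theorem~\ref{THMq}. The second is to find the exact factor against pairs for each
individual matroid. In weighted additive games, it is $r$ for $M_r$ and at most
$2$ for a matroid with only two bases. The third is how far the factor drops for
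restricted cost functions, such as polynomials of bounded degree.

\end{document}
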